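\documentclass[twoside]{article}

\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}

\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\V}{\mathcal{V}}
\newcommand{\tuples}{\mathcal{V}^{\underline{N}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}

\begin{document}

\centerline{\bf THE GUESSWORK OF UNIFORM QUBIT ENSEMBLES}

\vspace*{0.035truein}

\centerline{\bf A SHORT PROOF BY SORTING}

\vspace*{0.3truein}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  The guesswork of a quantum ensemble is the least expected
  number of attempts in which its state can be identified by
  naming one candidate after another. For $N$ equiprobable
  qubit states, Dall'Arno, Buscemi, and Koshiba proved that
  symmetries lower the cost of computing it exactly from
  $O(N!)$ operations to as few as $O((N-2)!!)$, the latter
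  for ensembles that are both centrally symmetric and vertex
  transitive. We give a short, self-contained proof of their
  result. It rests on two facts: exchanging two consecutive
  guesses cannot improve an optimal order, and a convex
  polygon has an edge. The argument also gives a stronger
  bound. For any $N$ distinct equiprobable qubit states,
  symmetric or not, with coordinates in a ring that allows
  exact arithmetic and comparison, repeated sorting yields
  the guesswork in closed form in $O(N^5 \log N)$ ring
  operations and comparisons.
\end{abstract}

\section{Introduction}

A referee draws a state from a known quantum ensemble and
hands one copy of it to a player. The player names states of
the ensemble, one after another, until the referee confirms
that the right one has been named. The expected number of
attempts is the \textit{guesswork}~\cite{Mas94, CCWF15,
  HKDW22}. The player loses nothing by measuring only once,
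with a measurement whose outcome prescribes the whole order
of the attempts~\cite{HKDW22}.

For $N$ equiprobable qubit states, the optimization over
measurements reduces to a maximization over the $N!$
orders~\cite{DBK22, Dal23}. Dall'Arno, Buscemi, and
Koshiba~\cite{DBK21} recognized this as a quadratic
assignment problem. Their main result is that it can be
solved exactly, without divisions, in $O(N!!)$ operations
for centrally symmetric ensembles, in $O((N-1)!)$ for vertex
transitive ones, and in $O((N-2)!!)$ for those with both
symmetries. Their proof first restricts the form of an
optimal order. For central symmetry, this step relies on a
lemma of Ref.~\cite{DBK22} that is proved by coarse graining
of measurements and majorization. The proof then
parametrizes each of the three restricted families and
traverses it in constant time per order, by means of
minimal-change generation of permutations, a Gray code, and
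two update rules. Avirmed, Niinomi, and
Dall'Arno~\cite{AND23} obtained the same bounds, for a wider
class of cost functions, with search trees. They retain the
coarse-graining lemma and the division into cases.

Here we prove the result of Ref.~\cite{DBK21} without any of
these tools. A one-line inequality shows that an optimal
order sorts the states along some direction of the Bloch
ball, and the restriction due to central symmetry follows at
once. By looking at an edge of a polygon, we then see that
such an order is determined by two differences of states.
Trying all pairs of differences takes $O(N^5 \log N)$
operations for any equiprobable qubit ensemble, which
settles the three cases together. The proof invokes no
earlier result on the guesswork, and its only subroutine is
sorting. Since symmetries play no part in the computation,
the auxiliary algorithm of Ref.~\cite{DBK21} that detects
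them is not needed, and we do not discuss it.

The ingredients have precedents. Lemma~\ref{lmm:reduction}
is due to Ref.~\cite{DBK22}, and the proof we include is
that of Ref.~\cite{Dal23} written in Bloch coordinates.
Lemma~\ref{lmm:exchange} is an instance of the familiar fact
that a point of maximum norm in a set is exposed by its own
direction (see Theorem~3.2 of Ref.~\cite{SM26}). Orders
induced by a direction were counted by Cover~\cite{Cov67}
(see also Ref.~\cite{PP21}). Lexicographic orders are a
standard way of handling ties, and Ref.~\cite{DBK21} uses
them to find symmetries. Finally, convex maximization in
fixed dimension by enumeration of directions is a well
developed method~\cite{OR04, FFL05, She17, HLL26}. Although
we know of no earlier application of it to the guesswork, a
polynomial bound can also be drawn from that literature, as
we explain in Section~\ref{sect:conclusion}. What we
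contribute is a direct proof, in which the few lines of
Lemma~\ref{lmm:edge} take the place of algorithms for
zonotopes and hyperplane arrangements.

\section{Formalization}
\label{sect:formalization}

We work in the setting of Ref.~\cite{DBK21}. A qubit state
is identified with its Pauli vector, a point of the unit
ball of $\mathbb{R}^3$, and $|\cdot|$ is the Euclidean norm.
An ensemble is a set $\V$ of $N$ distinct Pauli vectors,
each drawn with probability $1/N$. We assume $N \ge 2$,
since a single state is guessed at the first attempt. We
write $\tuples$ for the set of tuples $\bv = (v_1, \dots,
v_N)$ that list each element of $\V$ once, and we put
$\overline{\bv} := (v_N, \dots, v_1)$ and $-\bv := (-v_1,
\dots, -v_N)$. The ensemble is \textit{centrally symmetric}
if $-\V = \V$. It is \textit{vertex transitive} if the
orthogonal maps that preserve $\V$ act transitively on it.

A measurement $\mathcal{P}$ assigns to each $\bv \in
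\tuples$ an affine function
\begin{align*}
  \pi_{\bv}(x) = \alpha_{\bv} + \beta_{\bv} \cdot x,
\end{align*}
the probability of outcome $\bv$ on state $x$. These
functions are non-negative on the unit ball and add up to
one. In particular,
\begin{align}
  \label{eq:effects}
  |\beta_{\bv}| \le \alpha_{\bv}, \qquad
  \sum_{\bv \in \tuples} \alpha_{\bv} = 1.
\end{align}
On outcome $\bv$ the player names $v_i$ at the $i$-th
attempt. The guesswork and its minimum are therefore
\begin{align}
  \label{eq:guesswork}
  G(\V, \mathcal{P}) := \frac1N \sum_{\bv \in \tuples}
  \sum_{i=1}^N i \, \pi_{\bv}(v_i), \qquad
  G_{\min}(\V) := \min_{\mathcal{P}} G(\V, \mathcal{P}).
\end{align}

In statements about complexity, the coordinates of the
vectors belong to a subring of $\mathbb{R}$ in which one can
add, subtract, multiply, and compare exactly, such as
$\mathbb{Z}$ or $\mathbb{Z}[\sqrt{k}]$ for a fixed positive
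integer $k$. As in Ref.~\cite{DBK21}, each of these counts
as one \textit{operation}, and the coordinates may be given
up to a known common scale factor.

\section{Main result}
\label{sect:main}

We begin by passing from measurements to tuples.
Let\footnote{These are the weights of Ref.~\cite{DBK22}. The
  weights $2i - N + 1$ printed in Ref.~\cite{DBK21}
  correspond to counting $i$ from $0$.}
\begin{align}
  \label{eq:g}
  \avg{\bv} := \sum_{i=1}^N (2i - N - 1) \, v_i, \qquad
  g := \max_{\bv \in \tuples} \left| \avg{\bv} \right|^2,
\end{align}
and call a tuple \textit{optimal} if it attains the maximum.

\begin{lmm}[Reduction~\cite{DBK22}]
  \label{lmm:reduction}
  Any ensemble $\V$ of $N$ equiprobable Pauli vectors
  satisfies
  \begin{align}
    \label{eq:reduction}
    G_{\min}(\V) = \frac12 \left( N + 1 - \frac{\sqrt{g}}{N}
    \right).
  \end{align}
\end{lmm}

\begin{proof}
  Substitute $2i = (N+1) + (2i - N - 1)$ in
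  Eq.~\eqref{eq:guesswork}. The outcome probabilities add up
  to one for each of the $N$ states, and the weights $2i - N
  - 1$ add up to zero. Together with Eq.~\eqref{eq:effects},
  this gives
  \begin{align*}
    2N \, G(\V, \mathcal{P}) - N(N+1)
    = \sum_{\bv} \beta_{\bv} \cdot \avg{\bv}
    \ge - \sum_{\bv} \alpha_{\bv} \sqrt{g} = - \sqrt{g}.
  \end{align*}
  Now take $\bv$ optimal and write $\avg{\bv} = \sqrt{g} \,
  u$ with $|u| = 1$. Since $\avg{\overline{\bv}} =
  -\avg{\bv}$, equality holds for the two-outcome
  measurement $\pi_{\bv}(x) = (1 - u \cdot x)/2$,
  $\pi_{\overline{\bv}}(x) = (1 + u \cdot x)/2$.
\end{proof}

Next, we show that an optimal tuple is strictly sorted along
a direction.

\begin{lmm}[Exchange]
  \label{lmm:exchange}
  If $\bv$ is optimal and $s := \avg{\bv}$, then
  \begin{align*}
    s \cdot v_1 < s \cdot v_2 < \dots < s \cdot v_N.
  \end{align*}
\end{lmm}

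\begin{proof}
  Let $d_i := v_{i+1} - v_i \neq 0$. Exchanging $v_i$ and
  $v_{i+1}$ turns $s$ into $s - 2 d_i$. Optimality gives $|s
  - 2 d_i|^2 \le |s|^2$, that is, $s \cdot d_i \ge |d_i|^2 >
  0$.
\end{proof}

It remains to recover this order without knowing $s$. For
$a, b \in \mathbb{R}^3$, define the linear map
\begin{align}
  \label{eq:key}
  \kappa_{a,b}(x) := \bigl( n \cdot x, \; (n \times a) \cdot
  x, \; a \cdot x \bigr), \qquad \textrm{where } n := a
  \times b.
\end{align}
We call $\kappa_{a,b}(x)$ the \textit{key} of $x$. Keys are
compared lexicographically, so a key is \textit{positive} if
it is nonzero and its first nonzero entry is positive.

\begin{lmm}[Edge]
  \label{lmm:edge}
  Let $s, d_1, \dots, d_m \in \mathbb{R}^3$, with $m \ge 1$,
  satisfy $s \cdot d_i > 0$ for all $i$. Then there exist
  $a, b \in \{ d_1, \dots, d_m \}$ such that
  $\kappa_{a,b}(d_i)$ is positive for all $i$.
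\end{lmm}

\begin{proof}
  Multiplying $a$, $b$, or $x$ by a positive number changes
  no sign in Eq.~\eqref{eq:key}, so we may assume that every
  $d_i$ lies in the plane $s \cdot x = 1$. If these points
  all coincide, take $a = b = d_1$, so that each key is $(0,
  0, |a|^2)$.

  Otherwise, let $[a, b]$ be an edge of their convex hull
  (the whole hull, if it is a segment). Then $n = a \times b
  \neq 0$, and the plane through $0$, $a$, and $b$ meets the
  hull exactly in $[a, b]$ and leaves the rest of it on one
  side. After exchanging $a$ and $b$ if necessary, we thus
  have $n \cdot d_i > 0$ for every $d_i$ outside $[a, b]$.
  Each remaining point is of the form $d_i = (1 - t) a + t
  b$ with $0 \le t \le 1$. Since $(n \times a) \cdot b =
  |n|^2$, its key is $(0, \, t |n|^2, \, a \cdot d_i)$. This
  is positive for $t > 0$, and equals $(0, 0, |a|^2)$ for $t
  = 0$.
\end{proof}

Trying every pair $(a, b)$ of differences of states, with $a
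= b$ allowed, leads to Algorithm~\ref{algo:sort}.

\begin{algorithm}[h!]
  \caption{Guesswork (by sorting)}
  \label{algo:sort}
  \begin{algorithmic}
    \REQUIRE set $\V$ of $N \ge 2$ Pauli vectors
    \ENSURE $h$ equals the maximum $g$ in Eq.~\eqref{eq:g}
    \STATE $\mathcal{D} \gets$ list of the differences $v - w$, for distinct $v, w \in \V$
    \STATE $h \gets 0$
    \FORALL {$(a, b) \in \mathcal{D} \times \mathcal{D}$}
    \STATE $\bv \gets \V$ sorted by increasing key $\kappa_{a,b}$, ties broken arbitrarily
    \STATE $h \gets \max ( h, | \avg{\bv} |^2 )$
    \ENDFOR
    \RETURN $h$
  \end{algorithmic}
\end{algorithm}

The first part of the next theorem contains the complexity
bounds of Ref.~\cite{DBK21}. The second part contains the
description of optimal tuples given in Lemma~2 of that
reference.

\begin{thm}
  \label{thm:main}
  Let $\V$ be an ensemble of $N \ge 2$ distinct equiprobable
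  Pauli vectors.
  \begin{enumerate}
  \item In the model of Section~\ref{sect:formalization},
    Algorithm~\ref{algo:sort} computes $g$, and hence the
    closed form~\eqref{eq:reduction} of $G_{\min}(\V)$, in
    $O(N^5 \log N)$ operations. In particular, the number of
    operations is $O((N-2)!!)$, $O(N!!)$, and $O((N-1)!)$.
  \item If $\V$ is centrally symmetric, every optimal tuple
    satisfies $-\bv = \overline{\bv}$. If $\V$ is vertex
    transitive, then for each $w \in \V$ some optimal tuple
    satisfies $v_N = w$. If $\V$ has both symmetries, that
    tuple satisfies both conditions.
  \end{enumerate}
\end{thm}

\begin{proof}
  Fix any optimal tuple $\bv$, and let $s := \avg{\bv}$ and
  $d_i := v_{i+1} - v_i$.

  For the first part, Lemmas~\ref{lmm:exchange}
  and~\ref{lmm:edge} provide $a, b \in \mathcal{D}$ such
  that $\kappa_{a,b}(v_{i+1}) - \kappa_{a,b}(v_i) =
  \kappa_{a,b}(d_i)$ is positive for all $i < N$. For this
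  pair the keys increase strictly along $\bv$, so the sort
  returns $\bv$. Every other pair also produces an element
  of $\tuples$, so the output is $g$. There are fewer than
  $N^4$ pairs, and each takes $O(N \log N)$ operations with
  merge sort. The remaining bounds follow from $2^{(N-3)/2}
  \le (N-2)!! \le \min \{ N!!, (N-1)! \}$.

  For the second part, suppose $-\V = \V$. By
  Lemma~\ref{lmm:exchange}, both $\bv$ and $(-v_N, \dots,
  -v_1)$ list $\V$ by strictly increasing inner product with
  $s$, so they coincide. If $\V$ is vertex transitive, take
  an orthogonal map $R$ with $R \V = \V$ and $R v_N = w$.
  The tuple $(R v_1, \dots, R v_N)$ ends with $w$, and it is
  optimal because $|R s| = |s|$. The last claim follows
  since the first one holds for every optimal tuple.
\end{proof}

Two remarks on exactness are in order. First, the
computation of $g$ does not require the vectors to lie in
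the unit ball, and scaling $\V$ by $\lambda > 0$ scales $g$
by $\lambda^2$. A common scale factor can thus be restored
at the end. Second, every ring element that the algorithm
computes is a polynomial of degree at most four in the
coordinates, with integer coefficients whose absolute values
add up to $O(N^4)$. Over $\mathbb{Z}$ or
$\mathbb{Z}[\sqrt{k}]$, inputs of $L$ bits therefore produce
only integers of $O(L + \log N)$ bits, so the number of bit
operations is polynomial too.

The bounds are compared in Table~\ref{tab:complexity}.

\begin{table}[h!]
  \begin{center}
    \caption{Number of operations sufficient to obtain the
      exact minimum guesswork of $N$ equiprobable qubit
      states.}
    \label{tab:complexity}
    \begin{tabular}{|l|c|c|}
      \hline
      Assumption on $\V$ & Refs.~\cite{DBK21, AND23} & Theorem~\ref{thm:main}\\
      \hline
      None & $O(N!)$ & $O(N^5 \log N)$\\
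      Centrally symmetric & $O(N!!)$ & $O(N^5 \log N)$\\
      Vertex transitive & $O((N-1)!)$ & $O(N^5 \log N)$\\
      Both & $O((N-2)!!)$ & $O(N^5 \log N)$\\
      \hline
    \end{tabular}
  \end{center}
\end{table}

\section{Explicit examples}
\label{sect:examples}

Lemma~\ref{lmm:exchange} is enough to recover by hand two of
the values tabulated in Ref.~\cite{DBK21}. The octahedron
and the cube are preserved by permutations and sign changes
of the coordinates, so in both cases there is an optimal
tuple for which $s = \avg{\bv}$ satisfies $s_1 \ge s_2 \ge
s_3 \ge 0$. These inequalities are strict, since distinct
vertices have distinct inner products with $s$.

First, take the octahedron $\{ \pm e_1, \pm e_2, \pm e_3
\}$. Sorting along $s$ forces $\bv = (-e_1, -e_2, -e_3, e_3,
e_2, e_1)$. Hence $s = (10, 6, 2)$, $g = 140$, and $G_{\min}
= 7/2 - \sqrt{35}/6$.

Second, take the cube $\{ -1, 1 \}^3$, with scale factor
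$1/\sqrt{3}$. Sorting along $s$ forces
\begin{align*}
  v_8 = (1,1,1), \quad v_7 = (1,1,-1), \quad v_6 = (1,-1,1),
  \quad v_5 = \pm (1,-1,-1),
\end{align*}
and $v_{9-i} = -v_i$. The two signs give $\avg{\bv} = (32,
16, 8)$ and $\avg{\bv} = (28, 20, 12)$, with squared norms
$1344$ and $1328$. Hence $g = 1344/3$ and $G_{\min} = (9 -
\sqrt{7})/2$. Algorithm~\ref{algo:sort} meets the optimal
tuple at $a = (0, 2, -2)$ and $b = (0, 0, 2)$, for which
\begin{align*}
  \kappa_{a,b}(x) = \bigl( 4 x_1, \; 8 (x_2 + x_3), \; 2
  (x_2 - x_3) \bigr).
\end{align*}

For ensembles this small, the search of Ref.~\cite{DBK21} is
cheaper than Algorithm~\ref{algo:sort}, but the comparison
soon reverses. With both symmetries, that search visits
$22!! \approx 8.2 \times 10^{10}$ tuples for $N = 24$ and
$28!! \approx 1.4 \times 10^{15}$ tuples for $N = 30$.
Algorithm~\ref{algo:sort} performs $N^2 (N-1)^2$ sorts, that
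is, $304\,704$ and $756\,900$, respectively.

\section{Conclusion}
\label{sect:conclusion}

For equiprobable qubit states, an optimal order of guesses
is sorted along a direction, and two differences of states
suffice to reconstruct it. These two facts give the speedup
of Ref.~\cite{DBK21}, and strengthen it to a division-free
polynomial bound that needs no symmetry.

We have aimed at a short proof rather than at the least
exponent. One has $\avg{\bv} = \sum_{i < j} (v_j - v_i)$,
and a tuple sorted along a direction collects in this sum
all the differences with a positive component along it and
none with a negative one. Hence $\sqrt{g}$ is the largest
norm of the sum of a sublist of $\mathcal{D}$.
Shenmaier~\cite{She17} finds the longest such sum for $m$
vectors in $\mathbb{R}^d$ in time $O(m^{d-1} (d + \log m))$.
At the price of relying on that algorithm and on its model
of computation, the bound becomes $O(N^4 \log N)$.

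\begin{thebibliography}{99}

\bibitem{Mas94} J. L. Massey, \textit{Guessing and entropy},
  Proceedings of the 1994 IEEE International Symposium on
  Information Theory, 204 (1994).

\bibitem{CCWF15} W. Chen, Y. Cao, H. Wang, and Y. Feng,
  \textit{Minimum guesswork discrimination between quantum
    states}, Quantum Inf. Comput. \textbf{15}, 737 (2015).

\bibitem{HKDW22} E. P. Hanson, V. Katariya, N. Datta, and
  M. M. Wilde, \textit{Guesswork with quantum side
    information}, IEEE Trans. Inf. Theory \textbf{68}, 322
  (2022).

\bibitem{DBK22} M. Dall'Arno, F. Buscemi, and T. Koshiba,
  \textit{Guesswork of a quantum ensemble}, IEEE Trans. Inf.
  Theory \textbf{68} (2022), arXiv:2012.09350.

\bibitem{Dal23} M. Dall'Arno, \textit{On the measurement
  attaining the quantum guesswork}, arXiv:2302.06783.

\bibitem{DBK21} M. Dall'Arno, F. Buscemi, and T. Koshiba,
  \textit{Computing the quantum guesswork: a quadratic
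    assignment problem}, arXiv:2112.01666.

\bibitem{AND23} B. Avirmed, K. Niinomi, and M. Dall'Arno,
  \textit{Adversarial guesswork with quantum side
    information}, arXiv:2306.12633.

\bibitem{SM26} M. Soltanalian and A. Mousavi, \textit{The
  rank-collapse principle for quadratic optimization},
  arXiv:2608.07828.

\bibitem{Cov67} T. M. Cover, \textit{The number of linearly
  inducible orderings of points in $d$-space}, SIAM J. Appl.
  Math. \textbf{15}, 434 (1967).

\bibitem{PP21} A. Padrol and E. Philippe, \textit{Sweeps,
  polytopes, oriented matroids, and allowable graphs of
  permutations}, arXiv:2102.06134.

\bibitem{OR04} S. Onn and U. G. Rothblum, \textit{Convex
  combinatorial optimization}, Discrete Comput. Geom.
  \textbf{32}, 549 (2004).

\bibitem{FFL05} J.-A. Ferrez, K. Fukuda, and Th. M.
  Liebling, \textit{Solving the fixed rank convex quadratic
    maximization in binary variables by a parallel zonotope
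    construction algorithm}, Eur. J. Oper. Res.
  \textbf{166}, 35 (2005).

\bibitem{She17} V. V. Shenmaier, \textit{An exact algorithm
  for finding a vector subset with the longest sum},
  Diskretn. Anal. Issled. Oper. \textbf{24}(4), 111 (2017).

\bibitem{HLL26} S. Han, L. Li, and Y. Li, \textit{A
  geometric perspective on polynomially solvable convex
  maximization}, arXiv:2604.27427.

\end{thebibliography}

\end{document}
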